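# Safety Without Uncertainty Estimators: Memoryless Periodic Feedback with Two Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty estimators make robust safety filters less conservative by reconstructing the disturbance from past data. We ask whether this memory is necessary. We consider control affine systems with exact state measurements, convex input bounds, and an additive disturbance of bounded amplitude and rate. If the input matrix has rank at least two, then every continuous feedback of the state and the *true disturbance* can be emulated on a compact set by a smooth periodic feedback of *state and time alone*. The emulator obeys the same input bounds and reproduces the mean velocity over each short period to any prescribed accuracy. Under a strictly robust backup pair, it recovers a backup safety filter with a perfect estimator, up to an arbitrarily small margin. For linear plants with compact convex constraints, it matches every causal controller up to arbitrarily small slack. With one input this fails: we give a plant that a disturbance observer keeps safe and no Lipschitz memoryless feedback does. The results establish existence, and the feedback gains grow without bound as the tolerance shrinks.

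## I. Introduction

Control barrier functions (CBFs) [1] enforce safety through set invariance. Backup CBFs [2] respect input bounds by checking that a backup controller can bring the state safely to a known invariant set. Under disturbances, this check can be made for the worst case [3], at the cost of conservatism. Van Wijk et al. [4] reduce that cost by predicting the backup flow with a disturbance estimate. Estimators play a similar role in observer-based CBFs [5] and in recent backup CBFs for unknown parameters [6] and unknown states [7].

The filter of [4] is written as $k^\star(x,t)$, but it also depends on the internal state of the estimator. *Could a function of $(x,t)$ alone do as well?* Such a function applies the same input at a given state and time whether the wind helps or hinders, so it appears confined to worst-case design.

Several results show that extra information is useless when the uncertainty can vary arbitrarily fast. Memoryless nonlinear state feedback matches linear dynamic feedback in $\ell^1$ control [8], and under a convexity assumption gain scheduling does not help continuous-time stabilization [9]. With a rate bound, however, the present disturbance carries information about the future. Sliding mode control [10] responds to a disturbance without estimating it, in the specific sense of cancelling a matched component. Fast periodic gains extend the reach of static output feedback for unconstrained linear systems [11].

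The closest work we know concerns *absolute negative mobility*, in which a driven particle drifts against an applied force [12], [13]. Speer, Eichhorn and Reimann [14] found that an overdamped particle in a driven planar potential can drift in essentially any direction relative to a weak force. On a line, a comparison argument forbids this; see [15]. These studies treat averaged responses in particular noisy models. Our question requires an arbitrary prescribed response, along every trajectory, within a given input set, and including disturbances in unactuated directions.

Our main contribution is to show that such responses exist.

- If the input matrix has rank at least two, every continuous law $\kappa(x,d)$ can be emulated on a compact set by a smooth periodic $k(x,t)$ with the same input bounds (Theorem 1). The input need not dominate the disturbance.
- With one input, a monotonicity condition on $\kappa$ suffices. It is also necessary if the input vector field is $C^2$ and nonvanishing and the rate bound is large enough (Theorem 1). Case Study 1 shows that memory can then be indispensable for safety.
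- With rank at least two, emulation gives safety for all time. For a compact safe set and a strictly robust backup pair, it recovers the perfect-estimate margin of [4] up to any tolerance (Theorem 2). For linear plants with compact convex constraints, it matches all causal controllers up to any slack in the constraints and disturbance bounds (Theorem 3).

The mechanism is geometric. Thin moving layers of input can hold back trajectories with one mean velocity while letting others pass. The mean velocities belonging to two disturbances can therefore be steered separately, provided they never coincide. Two points can exchange places without meeting in a plane, but not on a line.

Section II fixes the setting, Section III contains the main results, Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Disturbed Dynamics

Norms are Euclidean, and $\mathbb B$ is the closed unit ball. Consider
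$$\dot x=f(x)+g(x)u+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$
where $f$ and $g$ are continuously differentiable, and $\mathcal U$ is compact and convex with nonempty interior. As in [4], the state is measured exactly. The following assumption holds throughout.

**Assumption 1.** The disturbance is *admissible*: it takes values in $\mathcal D\triangleq\delta_d\mathbb B$ and is $\delta_v$-Lipschitz, for known $\delta_d,\delta_v>0$.

A *memoryless controller* is a map $k(x,t)\in\mathcal U$ that is measurable in $t$ and Lipschitz in $x$ on bounded sets of $(x,t)$.

### B. Backup CBFs with Uncertainty Estimators

Let $\mathcal C_{\rm S}=\{h\ge0\}$ be the safe set and $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}$ the backup set, where $h$ and $h_{\rm b}$ have Lipschitz constants $\mathcal L_h$ and $\mathcal L_{h_{\rm b}}$. Let $k_{\rm b}:\mathbb R^n\to\mathcal U$ be a continuously differentiable backup controller. Suppose that $f_{\rm cl}\triangleq f+gk_{\rm b}$ satisfies
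$$(x-x')^\top(f_{\rm cl}(x)-f_{\rm cl}(x'))\le c\|x-x'\|^2\qquad\text{for all }x,x'.$$
Write $\phi^w(\tau,x)$ for the flow of $f_{\rm cl}+w$ with $w$ constant. If $\dot z=f_{\rm cl}(z)+w+e(\tau)$ and $\|e(\tau)\|\le\bar e+\delta_v\tau$, Grönwall's inequality gives the flow bound used in [4]:
$$\|z(\tau)-\phi^w(\tau,z(0))\|\le\delta(\tau,\bar e)\triangleq\int_0^\tau {\rm e}^{c(\tau-s)}(\bar e+\delta_vs)\,ds. \tag{2}$$

An *error-quantified estimator* supplies $\hat d(t)$ and $\bar e(t)$ with $\|d(t)-\hat d(t)\|\le\bar e(t)$. The set certified in [4] using (2) is $\{x:H(x,\hat d(t),\bar e(t))\ge0\}$, where
$$H(x,\hat d,\bar e)\triangleq\min\Big\{\min_{\tau\in[0,T]}\big[h(\phi^{\hat d}(\tau,x))-\mathcal L_h\delta(\tau,\bar e)\big],\ h_{\rm b}(\phi^{\hat d}(T,x))-\mathcal L_{h_{\rm b}}\delta(T,\bar e)\Big\}$$
and $T>0$ is the backup horizon. A perfect estimator has the continuous margin $H^\star(x,d)\triangleq H(x,d,0)\le h(x)$.

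If $\|d-\hat d\|\le\bar e$, the same Grönwall estimate gives $\|\phi^d-\phi^{\hat d}\|\le\delta(\tau,\bar e)-\delta(\tau,0)$. Hence the perfect margin dominates that of every estimator:
$$H^\star(x,d(t))\ge H(x,\hat d(t),\bar e(t)). \tag{3}$$

## III. Main Results

Let $\mathcal X\subset\mathbb R^n$ be compact. An *informed law* is a continuous map $\kappa:\mathcal X\times\mathcal D\to\mathcal U$. Its closed-loop velocity is
$$F(x,d)\triangleq f(x)+g(x)\kappa(x,d)+d.$$

**Definition 1** *(Emulator).* An $\varepsilon$-emulator of $\kappa$ on $\mathcal X$ is a memoryless controller with a period $\Delta\in(0,\varepsilon]$ in $t$ such that
$$\Big\|\frac{x(\Delta)-x(0)}{\Delta}-F(x(0),d(0))\Big\|\le\varepsilon \tag{4}$$
for every admissible disturbance and every $x(0)\in\mathcal X$.

By periodicity, the same bound holds from each $t_i\triangleq i\Delta$ with $x(t_i)\in\mathcal X$. The samples thus form a perturbed Euler scheme for $\dot x=F(x,d(t))$. If $F$ is Lipschitz, the emulated and informed trajectories are $O(\varepsilon)$-close on bounded time intervals while both remain in $\mathcal X$.

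**Definition 2** *(Order Preservation).* An informed law is order preserving if, at every $x\in\mathcal X$ with $\operatorname{rank}g(x)=1$,
$$(d-d')^\top\big(F(x,d)-F(x,d')\big)\ge0\quad\text{for all } d,d'\in\mathcal D\text{ with }d-d'\in\operatorname{range}g(x). \tag{5}$$

This condition is vacuous when the rank is everywhere at least two.

### A. Feedback Patterns

At small scales, $a=f(x)+d$ and $G=g(x)$ are nearly constant. We first study this frozen system, in which $G$ is known and $a$ is not.

Call a feedback on a bounded time interval *piecewise Lipschitz* if the interval splits into finitely many pieces, on each of which the feedback is globally Lipschitz in state and time. A *pattern* is a piecewise Lipschitz map $K:\mathbb R^n\times[0,1]\to\mathcal U$. Its *response* is
$$W_K(a,G)\triangleq\overline{\operatorname{conv}}\{y(1)-y(0):\ y'=a+GK(y,s),\ y(0)\in\mathbb R^n\}\subseteq a+G\mathcal U .$$
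The response includes all initial states, so no exceptional trajectories are discarded.

If $L_K$ is a Lipschitz constant of $K$ in $y$, Grönwall's inequality gives
$$z'=a+GK(z,s)+e(s)\ \Longrightarrow\ z(1)-z(0)\in W_K(a,G)+{\rm e}^{\|G\|L_K}\|e\|_\infty\mathbb B. \tag{6}$$

Patterns can also be *time-shared*. For $0<\vartheta<1$, run $K_0$ with space and time both scaled by $1-\vartheta$, and then $K_1$ scaled by $\vartheta$. The resulting response lies in $(1-\vartheta)W_{K_0}+\vartheta W_{K_1}$. The next lemma allows the shares to depend on the state.

**Lemma 1** *(Modulation).* Let $f,g$ be bounded and globally Lipschitz. Let $K_1,\dots,K_J$ be patterns, and let $\lambda_1,\dots,\lambda_J:\mathbb R^n\to[0,1]$ be Lipschitz with sum one. For every $\varepsilon>0$ and all sufficiently small $\Delta$, there is a piecewise Lipschitz $k:\mathbb R^n\times[0,\Delta]\to\mathcal U$ such that
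$$\frac{x(\Delta)-x_0}{\Delta}\in\sum_j\lambda_j(x_0)\,W_{K_j}\big(f(x_0)+d(0),g(x_0)\big)+\varepsilon\mathbb B \tag{7}$$
for all initial states $x_0$ and admissible $d$. The threshold for $\Delta$ depends on the weights only through their Lipschitz constants.

*Proof:* See Appendix A. ∎

Until Theorem 1, we fix $G$ and omit it from $W_K$. Thin layers of one pattern inside another act as a one-way valve on mean velocities. The construction combines sliding motion [10] with the idea of iterated lamination [16].

**Lemma 2** *(Valve).* Let $K_0,K_1$ be patterns, let $E\subset\mathbb R^n$ be compact, let $\ell(w)=p^\top w+b$ with $\|p\|=1$, and let $\gamma,\varepsilon>0$. Put $W(a)=\operatorname{conv}(W_{K_0}(a)\cup W_{K_1}(a))$. There is a pattern $K$ such that, for all $a\in E$:

(a) $W_K(a)\subseteq W(a)+\varepsilon\mathbb B$;

(b) if $\ell\ge\gamma$ on $W_{K_1}(a)$, then $\ell\ge-\varepsilon$ on $W_K(a)$;

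(c) if $|\ell|\ge\gamma$ on $W(a)$, then $W_K(a)\subseteq W_{K_0}(a)+\varepsilon\mathbb B$.

*Proof:* Let $C$ bound $\|w\|$ and $|\ell(w)|$ on $E+G\mathcal U+\mathbb B$. For $\beta\in(0,1/8)$, choose a Lipschitz function $\psi:\mathbb R\to[0,1]$ that equals one within distance $\beta$ of $\mathbb Z$ and vanishes beyond distance $2\beta$.

Divide $[0,1]$ into $N$ blocks of length $\Delta=1/N$, starting at $s_i=i\Delta$. On block $i$, apply Lemma 1 with $f=0$, $g=G$, and constant disturbances $a\in E$. Give $K_1$ the weight $\psi((p^\top y+bs_i)/\varepsilon)$ and $K_0$ the remaining weight, and use the tolerance $\varepsilon'=\min\{1,\gamma/2,\varepsilon/2\}$. For large $N$, concatenating the blocks defines $K$.

Along a solution, let $v_i$ be the mean velocity on block $i$, and put $\theta_i=(p^\top y(s_i)+bs_i)/\varepsilon$. Then
$$v_i\in(1-\psi(\theta_i))W_{K_0}(a)+\psi(\theta_i)W_{K_1}(a)+\varepsilon'\mathbb B,\qquad\theta_{i+1}-\theta_i=\frac\Delta\varepsilon\,\ell(v_i).$$
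Averaging over $i$ proves (a). From now on, take $\Delta\le\beta\varepsilon/C$, so that each step of $\theta_i$ has size at most $\beta$.

For (b), suppose $\theta_i\ge q$ with $q\in\mathbb Z$. If $\theta_i\le q+\beta$, the next step is positive. Otherwise, it is too short to cross $q$. Thus $\theta_N\ge\lfloor\theta_0\rfloor$, and
$$\ell(y(1)-y(0))=\varepsilon(\theta_N-\theta_0)\ge-\varepsilon .$$

For (c), $\ell$ has one sign on the convex set $W(a)$. Hence $\theta_i$ is monotone, with steps of size at least $\gamma\Delta/(2\varepsilon)$ and total variation at most $C/\varepsilon$. The fraction of blocks with $\psi(\theta_i)\ne0$ is therefore at most
$$(C/\varepsilon+2)(8\beta\varepsilon/\gamma+\Delta).$$
Choose $\beta$ and then $\Delta$ to make this at most $\varepsilon/(4C)$. In these blocks $v_i$ is within $2C$ of $W_{K_0}(a)$, and in all others it is within $\varepsilon/2$. Averaging proves (c). ∎

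A map $V$ with convex values is *realizable on $E$* if, for every $\varepsilon>0$, some pattern satisfies $W_K(a)\subseteq V(a)+\varepsilon\mathbb B$ for all $a\in E$. Points are identified with singletons. Valves allow us to correct a response on one set without spoiling it elsewhere.

**Lemma 3** *(Repair).* Let $E$ be a disjoint union of compact sets $Q_1,\dots,Q_N$. Let $v(a)\in a+G\mathcal U$ for $a\in E$, with every $v(Q_j)$ compact and convex. Suppose that $v$ is realizable on $E\setminus Q_2$. Then $v$ is realizable on $E$ in either of the following cases.

(i) There is a compact convex $Z\supseteq v(Q_1)$, disjoint from $v(Q_2)$, such that the map equal to $Z$ on $Q_1$ and to $v$ elsewhere is realizable on $E$.

(ii) The map $v$ is also realizable on $E\setminus Q_1$ and on $E\setminus Q_3$, and $v(Q_2)\cap v(Q_3)=\emptyset$.

*Proof:* In case (i), put $\mathcal J=\{2\}$. In case (ii), put $\mathcal J=\{2,3\}$ and let $Z$ be a ball containing $E+G\mathcal U$. In both cases, the map equal to $Z$ on $Q_1$ and to $v$ elsewhere is realizable.

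The vectors strictly separating two disjoint compact convex sets form a nonempty open cone. We can therefore choose a set $\mathcal P$, consisting of a basis of unit vectors and their negatives, and $\rho>0$ with the following property: every hyperplane that meets $Z$ and has its normal in $\mathcal P$ is at distance at least $2\rho$ from $v(Q_j)$ for some $j\in\mathcal J$.

For $r=(r_p)_{p\in\mathcal P}\ge0$, call a pattern $(r,\varepsilon)$-*accurate* if
$$\begin{aligned}W_K(a)&\subseteq v(a)+\varepsilon\mathbb B,&&a\in E\setminus Q_1,\\ W_K(a)&\subseteq\{w\in Z+\varepsilon\mathbb B:\ p^\top(w-v(a))\le r_p+\varepsilon\ \ \forall p\in\mathcal P\},&&a\in Q_1.\end{aligned}$$
The set of $r$ for which such patterns exist for all $\varepsilon>0$ is nonempty and closed. Choose an element with the smallest sum. Since $\mathcal P$ contains a basis and its negatives, it suffices to show that $r=0$.

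Suppose that $r_p>0$ for some $p$. Fix $\vartheta\in(0,1)$ with $\vartheta\operatorname{diam}(G\mathcal U)\le\rho$, and put $\gamma=\min\{\rho/2,\vartheta r_p/4\}$. List the levels $b\in(\vartheta r_p/4)\mathbb Z$ for which $\{p^\top w=b\}$ meets $Z$. Let $R$ be their number, and take any $\varepsilon\le\gamma/(R+1)$.

Let $K$ be $(r,\varepsilon)$-accurate. For $j\in\mathcal J$, form $K^j$ by time-sharing $K$ with a share $\vartheta$ of a pattern that realizes $v$ within $\varepsilon$ on $E\setminus Q_j$. Outside $Q_j$, the pattern $K^j$ meets the requirements of $((1-\vartheta)r,\varepsilon)$-accuracy. On $Q_j$, its response is within $\rho+\varepsilon$ of $v$.

Starting from $K$, process the listed levels in turn. For level $b$, choose $j\in\mathcal J$ such that $v(Q_j)$ is at least $2\rho$ from the hyperplane. Apply Lemma 2 with $K_0$ the current pattern, $K_1=K^j$, and $\ell(w)=b-p^\top w$.

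After $i$ steps, the current pattern is $(r,(i+1)\varepsilon)$-accurate. Outside $Q_j$ this follows from Lemma 2(a). On $Q_j$, both responses are within $\rho+\gamma$ of $v(a)$. Thus $|\ell|\ge\rho-\gamma\ge\gamma$ on their hull, and Lemma 2(c) applies.

Now fix $a\in Q_1$, and choose $b\in(\vartheta r_p/4)\mathbb Z$ with
$$(1-\vartheta/2)r_p\le b-p^\top v(a)\le(1-\vartheta/4)r_p .$$
If $b$ was not listed, then $p^\top w<b$ throughout $Z$, because $v(a)\in Z$. If it was listed, then $b-p^\top w\ge\vartheta r_p/2-\varepsilon\ge\gamma$ on $W_{K^j}(a)$ for every $j\in\mathcal J$. Lemma 2(b) gives $p^\top w\le b+\varepsilon$ on the response after that level is processed. By Lemma 2(a), each later step loses at most $\varepsilon$.

In either case, the final response satisfies
$$p^\top(w-v(a))\le(1-\vartheta/4)r_p+(R+1)\varepsilon .$$
Since $R$ does not depend on $\varepsilon$, this contradicts the minimality of $r$. ∎

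### B. Emulation of Informed Laws

Let $Y=\operatorname{range}G\neq\{0\}$, and let $P$ be the orthogonal projection onto $Y$. Use orthonormal coordinates whose first $\dim Y$ axes span $Y$. All cubes below are closed and aligned with these axes. For a cube $Q$, define
$$v_w(a)\triangleq(I-P)a+w,\qquad\Omega(Q)\triangleq\operatorname{int}_Y\{w\in Y:\ w-PQ\subseteq G\mathcal U\}.$$
The map $v_w$ locks the actuated part of the velocity at $w$. The set $\Omega(Q)$ is convex and open in $Y$.

**Lemma 4** *(Locking).* If $w\in\Omega(Q)$, then $v_w$ is realizable on $Q$. Moreover, let $Q_1,Q_2$ be disjoint cubes of equal size with centers $q_1,q_2$, and let $w_j\in\Omega(Q_j)$. The map equal to $v_{w_j}$ on $Q_j$ is realizable on $Q_1\cup Q_2$ in each of these cases:

(a) $(I-P)Q_1$ and $(I-P)Q_2$ are disjoint;

(b) $\dim Y\ge2$ and $w_1\ne w_2$;

(c) $\dim Y=1$ and $(w_1-w_2)^\top(q_1-q_2)>0$.

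*Proof:* Let $Q$ have center $q$ and half-side $\varrho$. Choose preimages in $\mathcal U$ of the vertices of $w-PQ$, and interpolate multilinearly. This gives a pattern with
$$GK(y,s)=w-Pq+\varrho\sum_{i\le\dim Y}\sin(\theta_i)\,e_i,\qquad\theta_i\triangleq\omega\,e_i^\top(y-ws),$$
where the $e_i$ are coordinate vectors and $\omega>0$. For $a\in Q$,
$$\theta_i'=\omega\big(e_i^\top(a-q)+\varrho\sin\theta_i\big).$$
The right side has a zero in every closed interval of length $2\pi$. Hence $|\theta_i(1)-\theta_i(0)|\le2\pi$, and letting $\omega\to\infty$ proves the first claim.

In case (a), apply Lemma 3(i) with $Z=Q_1+G\mathcal U$. Its hypothesis is met by the patterns that lock $Q_2$.

If (a) fails, then $PQ_1$ and $PQ_2$ are disjoint, so $Pq_1\ne Pq_2$. Choose $u^\circ\in\mathcal U$ with $Gu^\circ=w_1-Pq_1$. Since the cubes have equal size, $w_j^\circ\triangleq Pq_j+Gu^\circ\in\Omega(Q_j)$. The constant input $u^\circ$ realizes $a\mapsto a+Gu^\circ$. Apply Lemma 3(i) to lock $Q_1$ at $w_1^\circ$, using $Z=Q_1+Gu^\circ$. Apply it again with the indices exchanged. The pair $(w_1^\circ,w_2^\circ)$ is then realizable.

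Next, suppose that a pair $(z_1,z_2)$ is realizable, that $z_1'\in\Omega(Q_1)$, and that $z_2\notin[z_1,z_1']$. Lemma 3(i), with $Z=(I-P)Q_1+[z_1,z_1']$, shows that $(z_1',z_2)$ is realizable. The second entry can be moved in the same way.

Any two pairs in a product of small disjoint balls are joined by two such moves. Realizability is therefore locally constant on
$$\{(z_1,z_2)\in\Omega(Q_1)\times\Omega(Q_2):z_1\ne z_2\}.$$
This is an open convex set with a subspace of codimension $\dim Y$ removed. It is connected if $\dim Y\ge2$. If $\dim Y=1$, the component of $(w_1^\circ,w_2^\circ)$ consists of the pairs ordered as in (c). ∎

We now pass from pairs to arbitrary responses. The induction from two cubes to many follows the interpolation argument of Baker and Pixley [17], with Lemma 3(ii) in the role of a majority operation.

**Lemma 5** *(Frozen Responses).* Let $E$ be a closed ball and $\nu:E\to\mathcal U$ be continuous. Put $v^\star(a)=a+G\nu(a)$. If $\operatorname{rank}G=1$, assume that $(a-a')^\top(v^\star(a)-v^\star(a'))\ge0$ whenever $a-a'\in\operatorname{range}G$. Then $v^\star$ is realizable on $E$.

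*Proof:* The case $G=0$ is trivial. Otherwise, let $a_0$ be the center of $E$, take $u^\circ\in\operatorname{int}\mathcal U$, and define
$$\tilde\nu(a)=(1-\sigma)\,\nu\Big(a_0+\frac{a-a_0}{1+\sigma}\Big)+\sigma u^\circ,\qquad 0<\sigma<1.$$
This map is defined on a ball larger than $E$. Its values lie in a compact subset of $\operatorname{int}\mathcal U$, and it tends to $\nu$ uniformly on $E$ as $\sigma\to0$. In rank one, for $a-a'\in Y$,
$$(a-a')^\top G(\tilde\nu(a)-\tilde\nu(a'))\ge-\frac{1-\sigma}{1+\sigma}\|a-a'\|^2. \tag{8}$$

Fix $\varepsilon>0$ and an integer $M\ge2$. For $\eta>0$ and $l\in\{0,\dots,M-1\}$, remove from $\mathbb R^n$ every point having a coordinate in $\eta\big(\mathbb Z+(\tfrac lM,\tfrac{l+1}M)\big)$. What remains is a grid of disjoint cubes. Each point is removed for at most $n$ values of $l$.

For a given $l$, let $Q_j$ be the cubes meeting $E$, with centers $q_j$. For small $\eta$,
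$$w_j\triangleq Pq_j+G\tilde\nu(q_j)\in\Omega(Q_j).$$
If $\dim Y\ge2$, perturb the $w_j$ slightly so that they are distinct. Set $v=v_{w_j}$ on $Q_j$. By choosing $\sigma$, then $\eta$, and then the perturbations small, we obtain $\|v-v^\star\|\le\varepsilon$ on $E\cap\bigcup_jQ_j$.

The projections $(I-P)Q_j$ of two grid cubes are either disjoint or equal. Every pair therefore satisfies a case of Lemma 4, with (8) supplying case (c). The sets $v(Q_j)$ are also pairwise disjoint, compact and convex. Induction on the number of cubes, using Lemma 3(ii), shows that $v$ is realizable on $\bigcup_jQ_j$.

Choose a pattern of accuracy $\varepsilon$ for each $l$, and time-share these $M$ patterns equally. At every $a\in E$, the response is within $2\varepsilon+n\operatorname{diam}(G\mathcal U)/M$ of $v^\star(a)$. This can be made arbitrarily small. ∎

We can now prove the main result.

**Theorem 1.** Let $\kappa$ be an informed law on a compact set $\mathcal X$.

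(a) If $\kappa$ is order preserving, it has a $C^\infty$ $\varepsilon$-emulator for every $\varepsilon>0$. In particular, this holds for every informed law when $\operatorname{rank}g\ge2$ on $\mathcal X$.

(b) Let $m=1$, and let $g$ be $C^2$ and nonzero on $\mathcal X$. There is $\delta_v^\star$, depending only on $f,g,\mathcal U,\mathcal X$ and $\delta_d$, such that for $\delta_v\ge\delta_v^\star$ the law $\kappa$ has $\varepsilon$-emulators for all $\varepsilon>0$ only if it is order preserving.

*Proof:* (a) For $\bar x\in\mathcal X$, apply Lemma 5 with
$$G=g(\bar x),\qquad E=f(\bar x)+\mathcal D,\qquad\nu(a)=\kappa(\bar x,a-f(\bar x)),$$
and accuracy $\varepsilon/6$. By (6) and uniform continuity of $F$, the resulting pattern satisfies
$$W_K(f(x)+d,g(x))\subseteq F(x,d)+\tfrac\varepsilon3\mathbb B$$
for all $d\in\mathcal D$ and all $x\in\mathcal X$ in a neighborhood of $\bar x$.

Take a finite subcover of $\mathcal X$, add the set $\mathbb R^n\setminus\mathcal X$ with an arbitrary pattern, and choose a subordinate Lipschitz partition of unity. Modify $f$ and $g$ outside $\mathcal X+\mathbb B$ to make them bounded and globally Lipschitz. This does not affect solutions starting in $\mathcal X$ over a short period. Lemma 1 now gives (4) with error $2\varepsilon/3$ for some $\Delta\le\varepsilon$.

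Extend this feedback $k$ periodically, and mollify it in $(x,t)$. The result $\tilde k$ is smooth and periodic, and it takes values in $\mathcal U$ by convexity. Since $k$ is piecewise Lipschitz, $\int_0^\Delta\sup_x\|\tilde k-k\|\,dt$ can be made arbitrarily small. By Grönwall's inequality, the additional error in (4) can be kept below $\varepsilon/3$.

(b) We reduce the claim to scalar comparison. Fix $x_0\in\mathcal X$ and points $d$ and $d'=d+\beta g(x_0)$ in $\operatorname{int}\mathcal D$, with $\beta>0$. Let $\Psi_r$ be the local flow of $g$. Given a memoryless $k$, let $x(t)$ be the solution from $x_0$ under the constant disturbance $d$, and solve
$$\dot r=\beta+k(\Psi_r(x),t)-k(x,t),\qquad r(0)=0.$$
Locally $\dot r\ge\beta-L|r|$ for some $L$, so $r\ge0$.

Because $D\Psi_r(x)g(x)=g(\Psi_r(x))$, the curve $\tilde x=\Psi_r(x)$ solves (1) under the same controller with the disturbance
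$$\tilde d(t)=\beta g(\tilde x)+D\Psi_r(x)(f(x)+d)-f(\tilde x),\qquad\tilde d(0)=d'.$$
The right side is a $C^1$ function of $(r,x)$. Also, $\beta\le2\delta_d/\min_{\mathcal X}\|g\|$, and the speeds of $r$ and $x$ are bounded independently of $k$. Hence, on a short initial interval, $\tilde d$ has a Lipschitz constant $\delta_v^\star$ with the stated dependence.

There is $t^\star>0$, independent of $k$, such that on $[0,t^\star]$ we have $\tilde d\in\mathcal D$ and
$$g(x_0)^\top(\tilde x-x)=\int_0^r g(x_0)^\top g(\Psi_s(x))\,ds\ge0.$$
Extend $\tilde d$ by a constant after $t^\star$, so that it is admissible. If $k$ is an $\varepsilon$-emulator with $\varepsilon\le t^\star$, applying (4) to both solutions yields
$$g(x_0)^\top\big(F(x_0,d')-F(x_0,d)\big)\ge-2\varepsilon\|g(x_0)\|.$$
Letting $\varepsilon\to0$ proves (5) for interior disturbances. Scaling $d,d'$ toward zero and using continuity covers the boundary. ∎

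*Remark 1.* Time dependence cannot be dropped from Theorem 1(a), in any dimension. Take $\dot x=u+d$, $\mathcal U=\mathcal D$, $\mathcal X=\mathbb B$ and $\kappa=d$. Under a time-invariant $k$, each $x_0$ is an equilibrium for $d\equiv-k(x_0)$. Then (4) forces $\|k\|\le\varepsilon/2$ on $\mathcal X$, so velocities near the origin are close to $d$ instead of $2d$.

*Remark 2.* If $g\kappa$ depends on $d$, the Lipschitz constants of emulators must diverge as $\varepsilon\to0$. Otherwise, solutions from one state under constant disturbances $d,d'$ would have mean velocities differing by $d-d'+O(\Delta)$. Our construction uses many nested scales and gives no useful bound on its gains or noise tolerance. It determines what information is needed for control, while estimators remain the practical way to obtain that information.

### C. Robust Safety Without an Estimator

Emulation errors recur in every period, so we require a little slack in the backup pair. The following strengthens the robust invariance assumption of [4].

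**Assumption 2.** In the setting of Section II-B, $\mathcal C_{\rm S}$ is compact and $h>0$ on the nonempty set $\mathcal C_{\rm B}$. For some $\sigma_0>0$, the controller $k_{\rm b}$ renders $\mathcal C_{\rm B}$ forward invariant under all measurable disturbances bounded by $\delta_d+\sigma_0$.

**Theorem 2.** Let Assumption 2 hold, and let $\operatorname{rank}g\ge2$ on $\mathcal C_{\rm S}$. Let $k_{\rm p}:\mathcal C_{\rm S}\to\mathcal U$ be a continuous primary controller, and let $\sigma,\varepsilon>0$. There is a smooth memoryless controller with period $\Delta\le\varepsilon$ such that, for every admissible $d$ and every initial state with $H^\star(x(0),d(0))\ge\sigma$:

(a) $x(t)\in\mathcal C_{\rm S}$ for all $t\ge0$;

(b) whenever $H^\star(x(t_i),d(t_i))\ge2\sigma$, the mean velocity on $[t_i,t_{i+1}]$ is within $\varepsilon$ of the primary velocity $f+gk_{\rm p}+d$ evaluated at $t_i$.

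*Proof:* Blend the primary and backup controllers, as in [18]. Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,\sigma]$ and to one on $[2\sigma,\infty)$, and put
$$\kappa=\chi(H^\star)\,k_{\rm p}+(1-\chi(H^\star))\,k_{\rm b}.$$
Take an emulator on $\mathcal C_{\rm S}$ from Theorem 1. Then (b) follows from (a) and (4). We prove (a) after decreasing $\varepsilon$ if necessary. The constants in $O(\varepsilon)$ below are uniform over time, trajectories and emulators.

Suppose that $x(t_0),\dots,x(t_i)\in\mathcal C_{\rm S}$. We show that $h(x(t))\ge0$ on $[t_i,t_{i+1}]$. Let $j\le i$ be the last index with $H^\star(x(t_j),d(t_j))\ge\sigma$. If $j=i$, then $h(x(t))\ge\sigma-O(\varepsilon)$, as required.

Otherwise, uniform continuity gives $H^\star(x(t_{j+1}),d(t_{j+1}))\ge\sigma/2$. Let $\bar x$ interpolate the samples linearly, so that $\|x-\bar x\|=O(\varepsilon)$. Since $\kappa=k_{\rm b}$ at samples $j+1,\dots,i$, (4) gives
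$$\dot{\bar x}=f_{\rm cl}(\bar x)+d(t)+O(\varepsilon)\qquad\text{a.e. on }[t_{j+1},t_{i+1}].$$
For $\tau\le\min\{T,t_{i+1}-t_{j+1}\}$, (2) yields
$$\big\|\bar x(t_{j+1}+\tau)-\phi^{d(t_{j+1})}(\tau,x(t_{j+1}))\big\|\le\delta(\tau,0)+O(\varepsilon).$$
Thus $h(\bar x)\ge\sigma/4$ at these times. If $\tau=T$ is reached, then $\bar x(t_{j+1}+T)\in\mathcal C_{\rm B}$. For small $\varepsilon$, Assumption 2 keeps $\bar x$ in $\mathcal C_{\rm B}$ until $t_{i+1}$. Consequently,
$$h(x(t))\ge\min\{\sigma/4,\ \min\nolimits_{\mathcal C_{\rm B}}h\}-O(\varepsilon)\ge0$$
on $[t_i,t_{i+1}]$. Induction on $i$ proves (a). ∎

By (3), the controller follows the primary controller on average whenever *any* error-quantified estimator would certify a margin $H\ge2\sigma$.

For linear plants, the comparison extends to all causal controllers. A *causal strategy* maps disturbance signals to measurable $\mathcal U$-valued inputs, so that disturbances agreeing on $[0,t]$ produce inputs agreeing almost everywhere on $[0,t]$. It may measure the disturbance exactly and have unlimited memory.

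**Theorem 3.** Let $f(x)=Ax$ and $g(x)=B$ with $\operatorname{rank}B\ge2$, and let $\mathcal C_{\rm S}$ be compact and convex. Fix $\delta_d'>\delta_d$ and $\delta_v'>\delta_v$. Let $\mathcal X_0$ be the set of initial states from which some causal strategy keeps the state in $\mathcal C_{\rm S}$ for all disturbances with bounds $(\delta_d',\delta_v')$. Then, for every $\sigma>0$, one smooth periodic memoryless controller ensures
$$x(t)\in\mathcal C_{\rm S}+\sigma\mathbb B\qquad\text{for all }t\ge0,$$
for every $x(0)\in\mathcal X_0$ and every disturbance with bounds $(\delta_d,\delta_v)$.

*Proof:* See Appendix B. ∎

## IV. Examples

**Case Study 1.** A vehicle must pass through a gate after losing steering authority. Its lateral position $y\in\mathbb R^m$ and progress $z\in\mathbb R$ obey
$$\dot y=b(z)u+d_y,\qquad\dot z=1+d_z,\qquad(y,z)(0)=0.$$
Here $b:\mathbb R\to[0,1]$ is smooth, vanishes for $z\ge2$, and satisfies $\int_0^2b=3/2$. Take
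$$\mathcal U=[-0.2,0.2]^m,\qquad\delta_d=0.1,\qquad\delta_v=10^{-3},\qquad h=0.05^2+(z-3)^2-\|y\|^2 .$$
A trajectory is safe if
$$\|y\|\le0.025+|z-3|/3, \tag{9}$$
since then $\|y\|^2\le2(0.025)^2+\frac29(z-3)^2$.

*The informed law $\kappa=-2d_y$ is safe.* This law aims upwind. Put $q=d_y/(1+d_z)$, which is $1.25$-Lipschitz in $d\in\mathcal D$. The gate $z=3$ is reached by time $10/3$. Since $\int_0^3(1-2b)\,dz=0$, the offset there satisfies
$$\|y\|=\Big\|\int_0^3(1-2b)\,(q-q|_{t=0})\,dz\Big\|\le3\cdot1.25\cdot\tfrac{10}3\,\delta_v=0.0125 .$$
Also $\|dy/dz\|\le0.3/0.9$, so (9) holds with $0.0125$ to spare.

*A disturbance observer is safe for every $m$.* Use $u=-2\hat d_y$ with the observer of [4], [5] at gain $20$. Then $\dot{\hat d}=20(d-\hat d)$ and $\hat d(0)=0$. Hence $\hat d\in\mathcal D$ and $\|d-\hat d\|\le\delta_d{\rm e}^{-20t}+\delta_v/20$. The offset at the gate grows by at most
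$$2\int_0^{10/3}\|d-\hat d\|\,dt<0.011.$$
The slope bound is unchanged, so (9) holds.

*For $m=1$, no memoryless controller is safe.* Consider the constant disturbances $d=(\pm0.1,0)$. Both give $z=t$, and scalar comparison gives $y_+(2)\ge y_-(2)$. The input has no effect afterwards, so $y_+(3)-y_-(3)\ge0.2$. One of the trajectories therefore has $|y(3)|\ge0.1$ and $h<0$. Enlarging $\mathcal U$ does not help.

*For $m\ge2$, a smooth memoryless controller is safe.* The rank of $g$ is $0$ or $m$, so Theorem 1(a) applies to $\kappa$. Until $z=2$, all trajectories remain in a fixed compact set, and $z(t)$ does not depend on the input. Since $F$ is Lipschitz there, a sufficiently accurate emulator keeps $y$ within $0.0125$ of the informed trajectory. The difference is constant afterwards, so (9) holds for all time.

**Case Study 2.** The two plants of [4] fall under different parts of Theorem 1. For the planar quadrotor, the thrust and moment columns of $g$ are independent at every state. Every informed law can therefore be emulated on compact sets. For the double integrator $\dot x=[x_2\ \ u]^\top+d$, condition (5) says that $d_2+\kappa(x,d)$ is nondecreasing in $d_2$. Memoryless feedback can emulate any law that does not overcompensate the matched disturbance in this sense. For large $\delta_v$, it can emulate no others.

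## V. Conclusion

With exact state measurements and two independent inputs, periodic memoryless feedback can reproduce any continuous response to a rate-bounded disturbance, on compact sets and to any accuracy. Under the stated margins, it recovers the perfect-estimate backup filter and, for linear plants with convex constraints, the safety of any causal controller. With one input, memory can be necessary. We have not characterized single-input emulation for small rate bounds, nor determined how the required gain scales with accuracy.

## Appendix

### A. Proof of Lemma 1

Put $S_j=\lambda_1+\dots+\lambda_j$ and $S_0=0$. For an integer $M$ and $0\le i<M$, let $\chi_{ij}(x)$ be $M$ times the length of
$$[\tfrac iM,\tfrac{i+1}M]\cap[S_{j-1}(x),S_j(x)].$$
These functions are Lipschitz, with $\sum_j\chi_{ij}=1$ and $\frac1M\sum_i\chi_{ij}=\lambda_j$. Put $\eta=\Delta/M$. On the $i$th time slot $[i\eta,(i+1)\eta)$, apply
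$$k(x,t)=\sum_j\chi_{ij}(x)\,K_j(x/\eta,\ t/\eta-i)\in\mathcal U.$$

Let $C$ bound all speeds in (1). Take $\Delta$ small enough that no $S_j(x(t))$ changes by more than $1/M$ on $[0,\Delta]$. Call slot $i$ *pure* if none of $S_0(x_0),\dots,S_J(x_0)$ lies in $[\frac{i-1}M,\frac{i+2}M]$. At most $4(J+1)$ slots are impure.

Write $a=f(x_0)+d(0)$ and $G=g(x_0)$. For a pure slot $i$, one index $j$ has $\chi_{ij}(x(t))=1$ for all $t\in[0,\Delta]$. Then $z(s)=x((i+s)\eta)/\eta$ satisfies
$$z'=a+GK_j(z,s)+O(\Delta).$$
By (6), the mean velocity in that slot is within $O(\Delta)$ of $W_{K_j}(a,G)$. In an impure slot, it is within $2C$ of $\sum_j\chi_{ij}(x_0)W_{K_j}(a,G)$.

Averaging over the slots and using convexity of the responses gives (7) with error $8(J+1)C/M+O(\Delta)$. Choose $M$ large and then $\Delta$ small. ∎

### B. Proof of Theorem 3

We build an informed law by aiming at a set of safe states, following the idea of Krasovskii and Subbotin [19], and then emulate it. Assume $\mathcal X_0\ne\emptyset$. Put $\mu=\|A\|+1$, and choose $0<\beta\le\sigma/2$ with
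$$\delta_d+(\mu+1)\beta\le\delta_d',\qquad\delta_v+2\mu^2\beta\le\delta_v'.$$

*Step 1: Robustness from slack.* Call $(d,e)$ a *test signal* if $d$ is $\delta_v$-Lipschitz with $\|d\|\le\delta_d+\beta$, and $e$ is measurable with $\|e\|\le\beta$. Consider
$$\dot x=Ax+Bu+d+e,\qquad\dot\zeta=(A-\mu I)\zeta+e,\qquad\zeta(0)=0.$$
Then $\|\zeta\|\le\beta$ and $\|\dot\zeta\|\le2\mu\beta$. The difference $x-\zeta$ solves the original plant with disturbance $d+\mu\zeta$, which has bounds $(\delta_d',\delta_v')$. Thus, from each point of $\mathcal X_0$, a strategy causal in $(d,e)$ keeps $x$ in $\mathcal C_{\rm S}+\beta\mathbb B$.

For $\|d_0\|<\delta_d+\beta$, let $\mathcal R(d_0)$ be the set of states from which such a strategy exists against all test signals with $d(0)=d_0$. Then
$$\mathcal X_0\subseteq\mathcal R(d_0)\subseteq\mathcal C_{\rm S}+\beta\mathbb B. \tag{10}$$

*Step 2: Smoothing.* Let $s(p,d)=\sup_{x\in\mathcal R(d)}p^\top x$. Fix $\|p\|=1$, $\|\nu\|\le\delta_v$ and $\|d\|<\delta_d+3\beta/4$. Start from $x\in\mathcal R(d)$, and apply the test signal $(d+\tau\nu,\beta p)$ for $0\le\tau\le t$, with $t$ small. By causality, the state reached under a safe strategy lies in $\mathcal R(d+t\nu)$. This state equals
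$$x+t(Ax+B\bar u+d+\beta p)+O(t^2)$$
for some $\bar u\in\mathcal U$. Taking the supremum over $x$ gives, with a uniform constant $C$,
$$s(p+tA^\top p,d)+t\Big(\min_{u\in\mathcal U}p^\top Bu+p^\top d+\beta\Big)\le s(p,d+t\nu)+Ct^2. \tag{11}$$

Replace $s$ by its upper semicontinuous envelope in $d$. This is Borel in $d$, sublinear in $p$, and still satisfies (11). Convolve it in $d$ with a smooth even probability density supported in $\frac\beta2\mathbb B$, and call the result $\bar s$.

For $d$ in a neighborhood of $\mathcal D$, the function $\bar s$ satisfies (11). It is the support function of a compact convex set $\bar{\mathcal R}(d)$ satisfying (10). Its gradient $\nabla_d\bar s$ is jointly continuous, because $s$ is uniformly Lipschitz in $p$.

*Step 3: An informed law.* Define
$$V(x,d)=\operatorname{dist}(x,\bar{\mathcal R}(d))=\max_{\|p\|\le1}\big(p^\top x-\bar s(p,d)\big).$$
This function is Lipschitz on $\mathbb R^n\times\mathcal D$. Where $V>0$, the unique maximizer is $p=(x-\tilde x)/V$, with $\tilde x$ the projection of $x$ onto $\bar{\mathcal R}(d)$. By Danskin's theorem, $V$ is $C^1$ there, with $\nabla_xV=p$ and $\nabla_dV=-\nabla_d\bar s(p,d)$.

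We have $\bar s(p+tA^\top p,d)\ge\bar s(p,d)+tp^\top A\tilde x$. Insert this in (11), divide by $t$, let $t\to0$, and minimize over $\nu$. This gives
$$\min_{u\in\mathcal U}p^\top(Ax+Bu+d)+\delta_v\|\nabla_dV\|\le-\beta+\|A\|V.$$
Put $r=\beta/(2\mu)$. The right side is at most $-\beta/2$ on the compact set
$$\Sigma=\{(x,d):d\in\mathcal D,\ r/2\le V\le r\}.$$
A partition of unity therefore gives a continuous $\kappa:\mathbb R^n\times\mathcal D\to\mathcal U$ such that
$$\nabla_xV^\top F(x,d)+\delta_v\|\nabla_dV\|\le-\beta/4\qquad\text{on }\Sigma.$$

*Step 4: Emulation.* Take an $\varepsilon$-emulator of $\kappa$ on $\mathcal C_{\rm S}+2\beta\mathbb B$, and put $V_i=V(x(t_i),d(t_i))$. By (10), $V_0=0$.

If $V_i\le r/2$, then $V_{i+1}\le r/2+O(\varepsilon)$. If $r/2\le V_i\le r$, then (4) and uniform continuity of $\nabla V$ near $\Sigma$ give
$$V_{i+1}-V_i\le\Delta\big(-\beta/4+o(1)\big),$$
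uniformly as $\varepsilon\to0$. For small $\varepsilon$, it follows that $V_i\le r\le\beta/2$ for all $i$. Between samples the state moves by $O(\varepsilon)$, so (10) yields $x(t)\in\mathcal C_{\rm S}+2\beta\mathbb B\subseteq\mathcal C_{\rm S}+\sigma\mathbb B$. ∎

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, pp. 187249–187275, 2020.

[3] D. E. J. van Wijk, S. Coogan, T. G. Molnar, M. Majji, and K. L. Hobbs, "Disturbance-robust backup control barrier functions: Safety under uncertain dynamics," *IEEE Control Syst. Lett.*, vol. 8, pp. 2817–2822, 2024.

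[4] D. E. J. van Wijk, E. Daş, A. Alan, S. Coogan, T. G. Molnar, J. W. Burdick, M. Majji, and K. L. Hobbs, "Uncertainty estimators for robust backup control barrier functions," arXiv:2503.15734, 2025.

[5] E. Daş and J. W. Burdick, "Robust control barrier functions using uncertainty estimation with application to mobile robots," *IEEE Trans. Autom. Control*, vol. 70, no. 7, pp. 4766–4773, 2025.

[6] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[7] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[8] J. S. Shamma, "Nonlinear state feedback for $\ell^1$ optimal control," *Syst. Control Lett.*, vol. 21, 1993.

[9] F. Blanchini, "The gain scheduling and the robust state feedback stabilization problems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

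[10] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[11] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, 2004.

[12] R. Eichhorn, P. Reimann, and P. Hänggi, "Brownian motion exhibiting absolute negative mobility," *Phys. Rev. Lett.*, vol. 88, 190601, 2002.

[13] R. Joubaud, G. Pavliotis, and G. Stoltz, "Langevin dynamics with space-time periodic nonequilibrium forcing," arXiv:1403.1883, 2014.

[14] D. Speer, R. Eichhorn, and P. Reimann, "Directing Brownian motion on a periodic surface," *Phys. Rev. Lett.*, vol. 102, 124101, 2009.

[15] K. Białas, "Anomalous transport in periodic systems driven by active fluctuations," arXiv:2609.37289, 2026.

[16] S. Müller, "Variational models for microstructure and phase transitions," in *Calculus of Variations and Geometric Evolution Problems*. Springer, 1999.

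[17] K. A. Baker and A. F. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems," *Math. Z.*, vol. 143, pp. 165–174, 1975.

[18] A. Singletary, A. Swann, Y. Chen, and A. D. Ames, "Onboard safety guarantees for racing drones: High-speed geofencing with control barrier functions," *IEEE Robot. Autom. Lett.*, vol. 7, no. 2, pp. 2897–2904, 2022.

[19] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.
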